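# Causally Fair Wasserstein DRO at the Statistical Cost of Ordinary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally fair distributionally robust optimization (DRO) uses a transport cost, derived from a structural causal model, under which counterfactual twins are at distance zero. Ehyaei, Farnadi and Samadi gave a finite sample guarantee for the case where this cost is estimated. Their bound needs a bounded feature space and finite sup-norm entropy, and for Wasserstein order $p>1$ it diverges as the radius shrinks. We remove all three restrictions. First, we determine how much an error in the cost can increase the robust risk. Next, we show that a bagged version of empirical DRO has excess robust risk governed by the *ordinary* Rademacher complexity of the loss class, with numerical constants for every cost, order and radius. We then prove that both the sampling term and the cost-estimation term are optimal up to constants, and that no rule returning a single parameter has this guarantee in general. Finally, we find the minimax price of not knowing smooth structural equations.

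## 1 Introduction

A decision rule is individually fair when it treats comparable people comparably [10]. If a sensitive attribute causes other features, the natural comparison for a person is their counterfactual twin [14]. Ehyaei, Farnadi and Samadi [11] encode this in a **causally fair dissimilarity function** (CFDF) $d$, and minimize the worst-case risk $\mathcal R_\delta$ over the $p$-Wasserstein ball of radius $\delta$ that $d$ defines.

In practice both the distribution and $d$ must be learned. The concluding theorem of [11, Thm. 5] treats a loss that is bounded by $M$ and $L$-Lipschitz, on a feature space of diameter $D_{\mathcal V}$. Given $N$ observations and an estimate of $d$ with uniform error $\alpha$, it bounds the excess robust risk of empirical DRO, at confidence $1-\epsilon$, by

$$
\frac{96\,\mathfrak C(\mathcal L)+96LD_{\mathcal V}^{p}\,\delta^{1-p}+2M\sqrt{2\log(2/\epsilon)}}{\sqrt N}+2pL\Big(\frac{D_{\mathcal V}}{\delta}\Big)^{p-1}\alpha. \tag{1}
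$$

Here $\mathfrak C(\mathcal L)$ is the sup-norm entropy integral of the loss class.

This bound gives no rate in several basic cases. It does not tend to zero for $p=2$ and $\delta=N^{-1/2}$. Gaussian noise makes $D_{\mathcal V}$ infinite. Linear classifiers with the 0–1 loss make $\mathfrak C(\mathcal L)$ infinite. For a known cost, Birrell and Shen [7] recently removed the dependence on the radius, but they still need bounded costs, Lipschitz losses and sup-norm covers. A fuller comparison follows the results, in §4.1.

### 1.1 Our Contributions

Our main result (Thm. 2 with Prop. 1) replaces (1) by

$$
2\,\mathfrak R_{\lceil N/2\rceil}(\mathcal L)+M\,\frac{5+8\sqrt{\log(2/\epsilon)}}{\sqrt N}+2\min\Big\{M,\ \bar L\alpha,\ \frac{pM\alpha}{\delta}\Big\}. \tag{2}
$$

Here $\mathfrak R$ is the worst-case Rademacher complexity of the original, non-robust losses. The constant $\bar L$ is $L$ if the latent space is convex and $pL$ otherwise, and $L=\infty$ is allowed. The learner returns a mixture of empirical DRO solutions, which can be made deterministic for convex losses. In detail, we:

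- Bound the effect of additive and multiplicative errors in the CFDF (Prop. 1).
- Improve (1) term by term for plain empirical DRO (Thm. 1).
- Prove (2) for every bounded loss class (Thm. 2).
- Show that the sampling and cost terms are optimal, and that aggregation is necessary (Thm. 3).
- Determine the minimax price of unknown Hölder structural equations (Thm. 4).

## 2 Preliminaries & Notations

**Data Model.** The observations $z^i=(v^i,y^i)$, $i\le N$, are i.i.d. from $\mathbb P_*$ and have empirical law $\mathbb P_N$. A feature vector $v=(a,x)\in\mathcal V$ has a sensitive part $a\in\mathcal A$ and a non-sensitive part $x$. The features follow an acyclic additive noise model (ANM) with independent noises, whose non-sensitive equations are $X_j=f_j(V_{\mathrm{Pa}(j)})+U_j$. Sample spaces are Borel subsets of Euclidean spaces, and structural equations, costs and losses are Borel. As usual, learning rules and suprema over parameters are assumed measurable.

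**Counterfactuals and the CFDF.** Put $u_j(v)=x_j-f_j(v_{\mathrm{Pa}(j)})$. As in [11], the semi-latent map $g(v)=(a,u(v))$ is a bijection from $\mathcal V$ onto a product $\mathcal A\times\mathcal U_{\mathcal X}$. The twins of $v$ are the points $\ddot v_{a'}=g^{-1}(a',u(v))$. For a fixed norm, the CFDF and the diameter are

$$d(v,v')=\|u(v)-u(v')\|,\qquad D_{\mathcal V}=\sup d\in[0,\infty].$$

**Robust Risk.** Fix $p\in[1,\infty)$ and $\delta>0$. For $r\ge0$, let

$$\mathcal R_r(\mathbb P,\theta)=\sup\big\{\mathbb E\,\ell(V',Y,\theta):\ (V,Y)\sim\mathbb P,\ \ \mathbb E\,d^p(V,V')\le r^p\big\},$$

where the supremum is over joint laws of $(V,Y,V')$. For $r>0$ this is the worst-case loss of [11], in which labels cannot be transported. We write $\hat{\mathcal R}_r$ when $d$ is replaced by an estimate $\hat d$.

A **mixture** is a finitely supported probability measure $\mu$ on the parameter set $\Theta$. Its loss is $\ell(z,\mu)=\int\ell(z,\theta)\,d\mu(\theta)$, and $\mathcal R_r(\mathbb P,\mu)$ is defined from this loss. The excess robust risk of a mixture or a parameter is

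$$\mathcal E(\mu)=\mathcal R_\delta(\mathbb P_*,\mu)-\inf_{\theta\in\Theta}\mathcal R_\delta(\mathbb P_*,\theta).$$

**Complexity.** For $\mathcal L=\{\ell(\cdot,\theta):\theta\in\Theta\}$ and independent uniform signs $\sigma_i$, set

$$\mathfrak C(\mathcal L)=\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal L,\|\cdot\|_\infty,t)}\,dt,\qquad \mathfrak R_m(\mathcal L)=\sup_{z_1,\dots,z_m}\mathbb E\sup_{\theta}\frac1m\sum_{i=1}^m\sigma_i\ell(z_i,\theta),$$

where $\mathcal N$ is the covering number. Dudley's bound gives $\mathfrak R_m\le12\,\mathfrak C/\sqrt m$. There is no reverse inequality.

## 3 Estimating the Causally Fair Dissimilarity Function

A CFDF makes some moves free. An estimate can be uniformly accurate and still charge for these moves, which matters at small radii.

**Example 1.** Let $\mathcal V=\{0,1\}\times[0,1]$, with no causal edges and $A$ uniform. Then $d=|x-x'|$, and we take $\hat d=d+\alpha|a-a'|$. The losses $\ell(z,1)=a$ and $\ell(z,2)=3/4$ have robust risks $1$ and $3/4$. If $\delta\le\alpha/8$, however, then $\hat{\mathcal R}_\delta(\mathbb P_N,1)\le\mathbb P_N(A=1)+1/8$. With probability tending to one, empirical DRO picks $\theta=1$ and has excess risk $1/4$, however small $\alpha$ is. Neither loss depends on $x$, so (1) itself needs a proviso on $\hat d$ or $\delta$.

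One remedy is to enlarge the radius slightly. Another is to use an estimate with the following property.

**Definition 1 (Estimate with Twins).** The estimate $\hat d$ *has twins* if there is a Borel map $T:\mathcal V\times\mathcal A\to\mathcal V$ such that $T(v,a)$ has sensitive part $a$ and $\hat d(v,T(v,a))=0$.

The CFDF of any fitted ANM on $\mathcal V=\mathcal A\times\mathbb R^{n_x}$ has twins.

**Assumption 1.**

(i) $0\le\ell\le M$, where $M>0$.

(ii) $|\ell(v,y,\theta)-\ell(v',y,\theta)|\le L\,d(v,v')$ whenever $v$ and $v'$ have the same sensitive part. The value $L=\infty$ means that nothing is assumed.

(iii) $\hat d\ge0$ vanishes on the diagonal, and $|\hat d-d|\le\alpha+\kappa d$ for some $\alpha\ge0$ and $\kappa\in[0,1)$.

The setting of (1) is the special case with $\kappa=0$, finite $L$ and $D_{\mathcal V}$, and compact $\Theta$. Let $\bar L=L$ if $\mathcal U_{\mathcal X}$ is convex and $\bar L=pL$ otherwise. Define

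$$\gamma=\frac{\alpha+\kappa\delta}{1-\kappa},\qquad \omega=\min\Big\{M,\ \bar L\gamma,\ \frac{pM\gamma}{\delta}\Big\}.$$

Throughout, entries of a minimum that contain $L$ are omitted when $L=\infty$.

**Definition 2 (Accurate Rule).** A parameter $\hat\theta$ is *$\tau$-accurate* for $\mathbb P$ if $\mathcal R_\delta(\mathbb P,\hat\theta)\le\inf_\theta\mathcal R_\delta(\mathbb P,\theta)+\tau$. A map $\mathsf A$ from finite multisets of observations to $\Theta$ is a *$\tau$-accurate rule* if, for every nonempty $S$, the parameter $\mathsf A(S)$ is $\tau$-accurate for the empirical law $\mathbb P_S$.

**Proposition 1 (Price of an Estimated CFDF).** *Under Assumption 1, the following hold for every $\mathbb P$.*

*(i) Let $\hat\delta=(1+\kappa)\delta+\alpha$. Then $\mathcal R_\delta\le\hat{\mathcal R}_{\hat\delta}\le\mathcal R_\delta+2\omega$, so every minimizer of $\hat{\mathcal R}_{\hat\delta}(\mathbb P,\cdot)$ is $2\omega$-accurate.*

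*(ii) Every minimizer of $\hat{\mathcal R}_\delta(\mathbb P,\cdot)$ is $2\omega$-accurate if $\delta\ge\alpha$. If $\hat d$ has twins, every such minimizer is $3\omega$-accurate for all $\delta>0$.*

The rule in (ii) needs no knowledge of $\alpha$ or $\kappa$. For approximate minimizers, the optimization error is added to the accuracy.

**Example 2 (Linear Models with Unbounded Noise).** Let $\mathcal V=\mathcal A\times\mathbb R^{n_x}$ with $\mathcal A$ bounded, and let $u(v)=x-Fv$. Build $\hat d$ from a matrix $\hat F$ with operator-norm error $e$. Typically $\sup|\hat d-d|=\infty$. But $g$ is linear and invertible, so $\|v-v'\|_2\le K(1+d(v,v'))$ for a constant $K$ depending on the model. Hence Assumption 1(iii) holds with $\alpha=\kappa=Ke$. If $Ke\le1/2$, then for all $\delta>0$,

$$\omega\le\frac{L\alpha+pM\kappa}{1-\kappa}\le2K(L+pM)\,e.$$

A root-$N$ estimate of the coefficients therefore costs $O(N^{-1/2})$, uniformly in the radius.

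## 4 Causally Fair DRO from Finite Samples

We begin with plain empirical DRO.

**Theorem 1 (Radius-Free Guarantee).** *Let Assumption 1(i)–(ii) hold, and put $B=\min\{M,LD_{\mathcal V}\}$. With probability at least $1-\epsilon$,*

$$\sup_{r>0,\ \theta\in\Theta}\big|\mathcal R_r(\mathbb P_N,\theta)-\mathcal R_r(\mathbb P_*,\theta)\big|\le\frac{48\,\mathfrak C(\mathcal L)+38B+M\sqrt{\log(2/\epsilon)/2}}{\sqrt N}.$$

*On this event, every $\hat\theta$ that is $\tau$-accurate for $\mathbb P_N$ satisfies*

$$\mathcal E(\hat\theta)\le\frac{96\,\mathfrak C(\mathcal L)+76B+M\sqrt{2\log(2/\epsilon)}}{\sqrt N}+\tau. \tag{3}$$

**Remark 1.** Proposition 1 supplies $\tau=2\omega$, even when $\hat d$ is fitted on the same sample. For $\kappa=0$ and $\delta\le D_{\mathcal V}$, each term of (3) is then at most its counterpart in (1), and the factor $(D_{\mathcal V}/\delta)^{p-1}$ has disappeared. If Assumption 1(iii) can fail, its failure probability is added to $\epsilon$.

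Theorem 1 still uses sup-norm entropy. Taking a supremum over perturbations can turn a simple loss class into a very rich one, so passing to the ordinary complexity needs a different learner. We use the binomial bagging of Hanneke and Shaeiri [13] and the averaging over sample prefixes of [1].

**Definition 3 (Bagged DRO).** Let $\mathsf A$ be a rule, with $\mathsf A(\emptyset)$ arbitrary, and let $[\theta]$ be the point mass at $\theta$. For $S=(z_1,\dots,z_m)$, write $S_I=(z_i)_{i\in I}$. With $n=\lceil N/2\rceil$, define

$$\mu(S)=2^{-m}\sum_{I\subseteq\{1,\dots,m\}}[\mathsf A(S_I)],\qquad \hat\mu_N=\frac1n\sum_{t=N-n+1}^{N}\mu(z^1,\dots,z^{t-1}).$$

A draw from $\hat\mu_N$ costs one DRO solve: choose $t$, keep each earlier observation with probability $1/2$, and apply $\mathsf A$.

**Theorem 2 (Main Finite Sample Guarantee).** *Let $0\le\ell\le M$, and let $\mathsf A$ be a $\tau$-accurate rule chosen independently of the sample. Then, with probability at least $1-\epsilon$,*

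$$\mathcal E(\hat\mu_N)\le2\,\mathfrak R_{\lceil N/2\rceil}(\mathcal L)+M\,\frac{5+8\sqrt{\log(2/\epsilon)}}{\sqrt N}+\tau. \tag{4}$$

*In particular, if Assumption 1 holds with $\hat d$ fitted on separate data, and $\mathsf A(S)$ minimizes $\hat{\mathcal R}_{\hat\delta}(\mathbb P_S,\cdot)$, then (4) holds with $\tau=2\omega$.*

**Remark 2.** Suppose that $\ell(v,y,\theta)=\varphi(h_\theta(v),y)$ with $\varphi(\cdot,y)$ convex. By Jensen's inequality, the deterministic predictor $\int h_\theta\,d\hat\mu_N$ also satisfies (4). If $\Theta$ is convex and $\ell$ is convex in $\theta$, so does the single parameter $\int\theta\,d\hat\mu_N$. One can also compete with the best mixture by letting $\mathsf A$ optimize over mixtures, since taking the convex hull does not change $\mathfrak R_m$.

**Remark 3.** The proofs of (4), and of Theorem 1 with $B=M$, use only that $d\ge0$ is Borel and vanishes on the diagonal. These results therefore hold for optimal-transport DRO with any such cost.

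**Example 3.** The following classes have the standard complexities shown (see, e.g., [5]). Bound (1) is infinite for both.

| Loss class | $\mathfrak C(\mathcal L)$ | $\mathfrak R_m(\mathcal L)$ | Output |
|---|---|---|---|
| 0–1 loss, infinite class of VC dimension $D$ | $\infty$ | $O(\sqrt{D/m})$ | randomized classifier |
| Logistic or hinge loss, ball of radius $W$ in a Gaussian RKHS on $\mathcal A\times\mathbb R^{n_x}$ | $\infty$ | $\le W/\sqrt m$ | one element of the ball |

We next show that these guarantees cannot be improved in general. A *learner* is any map, possibly randomized, from the sample and $\hat d$ to mixtures.

**Theorem 3 (Optimality).** *Fix $N\ge1$, $p\ge1$ and $\delta,M,L,\alpha\in(0,\infty)$, and let $\kappa=0$. Each statement below holds for some loss class and some finite family of linear ANMs that satisfy Assumption 1 with $\mathcal U_{\mathcal X}=\mathbb R$. Maxima are over that family.*

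*(i) For any given integer $D\ge1$: $\hat d=d$, $|\Theta|=2^D$, and every learner has $\max\mathbb E\,\mathcal E\ge\frac M{13}\min\{1,\sqrt{D/N}\}$.*

*(ii) $|\Theta|=2$, and every learner has $\max\mathbb E\,\mathcal E\ge\frac1{16}\min\{M,L\alpha,pM\alpha/\delta\}=\omega/16$.*

*(iii) $\hat d=d$ and $\mathfrak R_m(\mathcal L)\le M/\sqrt m$ for all $m$, yet every learner that returns a single parameter has $\max\mathbb E\,\mathcal E\ge M/7$.*

A class of size $2^D$ has $\mathfrak R_m\le M\sqrt{2D/m}$. So over such classes, with convex latent spaces and a supplied CFDF of uniform error $\alpha$, the minimax expected excess risk is of order

$$M\min\{1,\sqrt{D/N}\}+\min\{M,\ L\alpha,\ pM\alpha/\delta\},$$

with constants independent of all seven parameters.

Finally we drop the assumption that an estimate $\hat d$ is supplied. Fix a known graph and norm, $s>0$, $k\ge1$ and $H\ge1$. Let $\mathfrak M$ be the set of ANMs on $\mathcal A\times\mathbb R^{n_x}$ in which every non-sensitive variable that has parents satisfies the following conditions.

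- It has standard Gaussian noise and at most $k$ parents.
- On the unit cube, its parents have a joint density between $1/H$ and $H$.
- Its equation is $f_j=\phi_j\circ\Pi$, where $\Pi$ is the projection onto the unit cube and $\phi_j$ has $s$-Hölder norm at most $H$.

Put $\rho_N=(\log N/N)^{s/(2s+k)}$.

**Theorem 4 (Unknown Structural Equations).** *There are $C,c,N_0>0$, depending only on $\mathfrak M$, such that the following hold for $N\ge N_0$.*

*(i) Under Assumption 1(i)–(ii), for every $p$ and $\delta$, a learner that sees only $2N$ observations attains the bound (4) with $\tau=CL\rho_N$, with probability at least $1-\epsilon-1/N$.*

*(ii) Let the graph consist of $k$ sensitive parents of one non-sensitive variable. For every $p$ and every $\delta\le1$ there is a class of two smooth losses, with $M=L=1$ and not depending on $N$, for which every learner that sees only $N$ observations has $\sup_{\mathfrak M}\mathbb E\,\mathcal E\ge c\rho_N$.*

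Thus the sup-norm regression rate, including its logarithm, enters the robust risk at first order. No debiasing method can remove it in general.

### 4.1 Related Works

**Finite Sample Guarantee.** Bound (1) builds on Lee and Raginsky [16], whose bound on the dual multiplier produces the factor $\delta^{1-p}$. Other generalization bounds appear in [2, 4, 12, 15], largely aimed at certifying population risk by empirical robust risk. The closest result to Theorem 1 is that of Birrell and Shen [7], which is already radius-free for a known cost. It assumes a convex domain, a Lipschitz loss and a cost that is bounded where finite, and it covers the multiplier in sup norm. We use monotonicity in the multiplier and need none of these assumptions. We know of no earlier bound on excess Wasserstein-robust risk that depends only on the ordinary Rademacher complexity and the range of the loss.

**Adversarially Robust Learning.** Montasser, Hanneke and Srebro [19] showed that VC classes are robustly learnable, but in general only improperly. Theorem 3(iii) adapts their idea. Real-valued classes are studied in [3]. Montasser [18] obtained sample complexity linear in the VC dimension by bagging, and Hanneke and Shaeiri [13] obtained the optimal realizable and agnostic rates. The leave-one-out argument at fixed witness points in Lemma 3 is taken from [13]. That work treats binary losses and fixed perturbation sets, where the robust risk is an average over examples. A Wasserstein adversary instead shares one budget across all examples. Our addition is to bag the dual multiplier together with the predictor, and to show by truncation that this costs $O(M/\sqrt N)$ for every cost and radius.

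**High-Probability Conversion.** The forward and backward martingale argument is due to Aden-Ali et al. [1]. Agnostic versions appear in [9, 13, 17].

**Estimated Metrics and Duality.** Bounds with an estimated fair metric appear in [11, 23], with constants that diverge at small radii. Lemma 1 is known [8, 24], and our proof follows [24]. The rate $\rho_N$ for sup-norm regression is due to Stone [20]. Our lower bounds use standard testing methods [22].

## 5 Discussion and Limitations

Causally fair DRO satisfies the usual Rademacher guarantee of ordinary learning, plus one unavoidable term for the error in the CFDF. Neither part diverges as the radius shrinks.

The results have several limits. Losses must be bounded. For nonconvex losses, Theorem 2 gives a randomized predictor, and the adversary may know the mixture but not the draw. The exact mixture has exponentially many components. The lower bound in Theorem 4 uses continuous sensitive attributes, and faster rates may be possible for binary ones. Theorem 4 also takes the causal graph as known. We report no experiments.

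## Appendix A. Supplementary Theoretical Details

For $z=(v,y)$, a mixture $\mu$ and $\lambda\ge0$, put

$$\ell_\lambda(z,\mu)=\sup_{v'\in\mathcal V}\{\ell(v',y,\mu)-\lambda d^p(v,v')\},\qquad J(\mu,\lambda;z)=\lambda\delta^p+\ell_\lambda(z,\mu).$$

Since $v'=v$ is allowed, $0\le\ell_\lambda\le M$. As a supremum of affine functions, $J$ is jointly convex in $(\mu,\lambda)$ and lower semicontinuous in $\lambda$. For $\lambda\in\Lambda:=[0,M/\delta^p]$ we have $0\le J\le2M$.

**Lemma 1 (Duality).** *For every $\mathbb P$, $\mu$ and $\lambda\ge0$, we have $\mathcal R_\delta(\mathbb P,\mu)\le\mathbb E_{\mathbb P}J(\mu,\lambda;Z)$. Equality holds for some $\lambda\in\Lambda$.*

**Proof.** The inequality follows by integrating $\ell(V',Y,\mu)\le\ell_\lambda(Z,\mu)+\lambda d^p(V,V')$.

The function $\varphi(b)=\mathcal R_{b^{1/p}}(\mathbb P,\mu)$ is nondecreasing with values in $[0,M]$. It is concave because couplings can be mixed. Let $\lambda\ge0$ be a supergradient at $\delta^p$. Then $0\le\varphi(0)\le\varphi(\delta^p)-\lambda\delta^p$, so $\lambda\in\Lambda$. Moreover, every coupling of finite cost satisfies

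$$\mathbb E[\ell(V',Y,\mu)-\lambda d^p(V,V')]\le\varphi(\delta^p)-\lambda\delta^p.$$

A partial supremum of a Borel function is universally measurable and has a universally measurable $\eta$-maximizer for every $\eta>0$ [6, Props. 7.47, 7.50]. Let $V'$ be such a maximizer for $\ell_\lambda(Z,\mu)$, reset to $V$ wherever $d(V,V')>K$. Letting $K\to\infty$ and then $\eta\to0$ gives $\mathbb E\,\ell_\lambda(Z,\mu)\le\varphi(\delta^p)-\lambda\delta^p$. ∎

**Lemma 2 (Changing the Radius).** *Under Assumption 1(i)–(ii), for all $\mathbb P$, $\theta$ and $0\le r<r'$,*

$$0\le\mathcal R_{r'}(\mathbb P,\theta)-\mathcal R_r(\mathbb P,\theta)\le\min\{M,\ \bar L(r'-r),\ pM(r'-r)/r'\}.$$

**Proof.** The bounds $0$ and $M$ are clear. Let $V'$ be admissible at radius $r'$, with sensitive part $A'$, and let $V^0$ be the twin of $V$ with sensitive part $A'$. Then $d(V,V^0)=0$ and $\mathbb E\,d(V^0,V')\le r'$.

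Using an independent coin, keep $V'$ with probability $(r/r')^p$ and otherwise replace it by $V^0$. The result is admissible at radius $r$. Its expected loss is smaller by at most

$$\big(1-(r/r')^p\big)\min\{M,Lr'\}\le p\,\frac{r'-r}{r'}\min\{M,Lr'\}.$$

If $\mathcal U_{\mathcal X}$ is convex, we may instead use $g^{-1}\big(A',\,u(V)+\frac r{r'}(u(V')-u(V))\big)$. This is admissible at radius $r$ and loses at most $L(1-r/r')\,\mathbb E\,d(V,V')\le L(r'-r)$. ∎

## Appendix B. Proof Section

### B.1 Proof of Proposition 1

For any coupling, Assumption 1(iii) and Minkowski's inequality give

$$\|\hat d\|_{L^p}\le(1+\kappa)\|d\|_{L^p}+\alpha,\qquad \|d\|_{L^p}\le\frac{\|\hat d\|_{L^p}+\alpha}{1-\kappa}. \tag{5}$$

(i) Since $(\hat\delta+\alpha)/(1-\kappa)=\delta+2\gamma$, (5) gives $\mathcal R_\delta\le\hat{\mathcal R}_{\hat\delta}\le\mathcal R_{\delta+2\gamma}$. By Lemma 2, the last quantity is at most $\mathcal R_\delta+2\omega$.

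(ii) Since $(\delta+\alpha)/(1-\kappa)=\delta+\gamma$, we have $\hat{\mathcal R}_\delta\le\mathcal R_{\delta+\gamma}\le\mathcal R_\delta+\omega$.

If $\delta\ge\alpha$, put $r=(\delta-\alpha)/(1+\kappa)\ge0$. Then $\delta-r\le\gamma$, so $\hat{\mathcal R}_\delta\ge\mathcal R_r\ge\mathcal R_\delta-\omega$. A minimizer is therefore $2\omega$-accurate.

Now suppose that $\delta<\alpha$ and $\hat d$ has twins. Given $V'$ admissible for $\mathcal R_\delta$, put $V''=T(V,A')$, which is admissible for $\hat{\mathcal R}_\delta$. We have $d(V,V'')\le\alpha/(1-\kappa)\le\gamma$, and hence $\mathbb E\,d(V',V'')\le\delta+\gamma\le2\gamma$. The points $V'$ and $V''$ share their sensitive part, so

$$\hat{\mathcal R}_\delta\ge\mathcal R_\delta-\min\{M,2L\gamma\}\ge\mathcal R_\delta-2\omega.$$

The last step uses $pM\gamma/\delta\ge M$. A minimizer is therefore $3\omega$-accurate. ∎

### B.2 Proof of Theorem 1

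Let $\mathcal F=\{\ell_\lambda(\cdot,\theta):\lambda\ge0,\theta\in\Theta\}$. This class does not depend on the radius. By Lemma 1, applied at each $r>0$, the supremum in the theorem is at most $\sup_{f\in\mathcal F}|\mathbb P_Nf-\mathbb P_*f|$.

Fix the sample and a parameter $\theta$. The functions $\ell_\lambda(\cdot,\theta)$ decrease pointwise in $\lambda$. They all lie between $\sup_a\ell(\ddot v_a,y,\theta)$ and this quantity plus $B$, as one sees by comparing each $v'$ with the twin of $v$ that has the same sensitive part. Their empirical means thus lie in an interval of length $B$.

For $0<t<B$, cut that interval into at most $1+B^2/t^2$ pieces of length at most $t^2/B$. Let $f^-\le f^+$ be the envelopes of the functions whose means fall in one piece. Since these functions are totally ordered, $\mathbb P_N(f^+-f^-)\le t^2/B$. Since also $f^+-f^-\le B$, we get $\mathbb P_N(f^+-f^-)^2\le t^2$. So $(f^++f^-)/2$ is within $t/2$, in $L^2(\mathbb P_N)$, of every function in the piece. For $t\ge B$ one centre suffices.

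The map $\ell\mapsto\ell_\lambda$ is nonexpansive in sup norm. Applying the construction to each member of a $t/2$-net of $\mathcal L$ gives

$$\mathcal N(\mathcal F,L^2(\mathbb P_N),t)\le\mathcal N(\mathcal L,\|\cdot\|_\infty,t/2)\,\big(1+\mathbf 1_{\{t<B\}}B^2/t^2\big).$$

Dudley's chaining bound, which allows centres outside the class, bounds the empirical Rademacher complexity of $\mathcal F$ by $12N^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,L^2(\mathbb P_N),t)}\,dt$. By Jensen's inequality,

$$\int_0^1\sqrt{\log(1+t^{-2})}\,dt\le\sqrt{\log2+\pi/2}<19/12.$$

The complexity is therefore at most $(24\,\mathfrak C+19B)/\sqrt N$. Symmetrization and McDiarmid's inequality, applied to each sign of the deviation with failure probability $\epsilon/2$, prove the first claim. Using it at $\hat\theta$ and at a comparator proves (3). ∎

### B.3 Proof of Theorem 2

For a nonempty multiset $S$, let $\lambda(S)$ be the smallest element of $\Lambda$ that gives equality in Lemma 1 for $(\mathbb P_S,\mathsf A(S))$. Put $\lambda(\emptyset)=0$. For $S$ of size $m$, define

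$$\bar\lambda(S)=2^{-m}\sum_I\lambda(S_I),\qquad \xi(S)=(\mu(S),\bar\lambda(S)).$$

The pair $\xi(S)$ does not depend on the order of $S$. The multipliers refer to the true cost $d$ and are used only in the analysis.

**Lemma 3 (Leave-One-Out Bound).** *Let $S=(z_1,\dots,z_m)$, and let $S^{-i}$ omit $z_i$. For all $\theta^\circ\in\Theta$ and $\lambda^\circ\in\Lambda$,*

$$\frac1m\sum_{i=1}^m\big[J(\xi(S^{-i});z_i)-J(\theta^\circ,\lambda^\circ;z_i)\big]\le\tau+2\,\mathfrak R_m(\mathcal L)+\frac{3M}{\sqrt m}.$$

**Proof.** *Step 1: fixing witnesses.* Let $\eta>0$. For each $i$, choose $w_i\in\mathcal V$ attaining the supremum in $J(\xi(S^{-i});z_i)$ to within $\eta$. Put $c_i=d^p(v_i,w_i)$ and

$$\Phi_i(\theta,\lambda)=\lambda\delta^p+\ell(w_i,y_i,\theta)-\min\{M,\lambda c_i\}.$$

We claim that

$$\lambda\delta^p+\ell(w_i,y_i,\theta)-\lambda c_i\ \le\ \Phi_i(\theta,\lambda)\ \le\ J(\theta,\lambda;z_i). \tag{6}$$

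The first inequality is clear. The second holds by the definition of $J$ when $\lambda c_i\le M$. Otherwise it holds because $\ell-M\le0\le\ell_\lambda$.

*Step 2: comparing omitted and retained points.* Let $I$ be a uniformly random subset of $\{1,\dots,m\}$, and write $\theta_I=\mathsf A(S_I)$ and $\lambda_I=\lambda(S_I)$. Set $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise. These are independent uniform signs, and the witnesses do not depend on them.

The pair $\xi(S^{-i})$ is the conditional mean of $([\theta_I],\lambda_I)$ given $i\notin I$. The left side of (6) is affine in this pair, so

$$J(\xi(S^{-i});z_i)-\eta\le2\,\mathbb E\big[\mathbf 1_{\{i\notin I\}}\Phi_i(\theta_I,\lambda_I)\big].$$

Summing over $i$ and using $\mathbf 1_{\{i\notin I\}}=\mathbf 1_{\{i\in I\}}+\sigma_i$ gives

$$\sum_iJ(\xi(S^{-i});z_i)-m\eta\le2\,\mathbb E\sum_{i\in I}\Phi_i(\theta_I,\lambda_I)+2\,\mathbb E\sup_{\theta\in\Theta,\lambda\in\Lambda}\sum_i\sigma_i\Phi_i(\theta,\lambda). \tag{7}$$

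*Step 3: the retained points.* For nonempty $I$, use in turn (6) with the choice of $\lambda_I$, the accuracy of $\mathsf A$, and Lemma 1:

$$\sum_{i\in I}\Phi_i(\theta_I,\lambda_I)\le|I|\,\mathcal R_\delta(\mathbb P_{S_I},\theta_I)\le|I|\big(\mathcal R_\delta(\mathbb P_{S_I},\theta^\circ)+\tau\big)\le\sum_{i\in I}\big(J(\theta^\circ,\lambda^\circ;z_i)+\tau\big).$$

Each index lies in $I$ with probability $1/2$. So the first term on the right of (7) is at most $\sum_iJ(\theta^\circ,\lambda^\circ;z_i)+m\tau$.

*Step 4: the signed sum.* We bound the expected supremum separately for the three summands of $\Phi_i$. The first contributes $M\,\mathbb E(\sum_i\sigma_i)_+\le M\sqrt m/2$. The second contributes at most $m\,\mathfrak R_m(\mathcal L)$, because the points $(w_i,y_i)$ are fixed.

For the third, relabel so that $c_1\ge\dots\ge c_m$. For every $\lambda$, the sequence $\min\{M,\lambda c_i\}$ is then nonincreasing in $i$ with values in $[0,M]$. Summation by parts gives

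$$\sup_\lambda\sum_i(-\sigma_i)\min\{M,\lambda c_i\}\le M\max_{0\le j\le m}\sum_{i\le j}(-\sigma_i).$$

By the reflection principle, the right side has mean at most $M\,\mathbb E|\sum_i\sigma_i|\le M\sqrt m$.

The last term of (7) is thus at most $2m\,\mathfrak R_m+3M\sqrt m$. Divide by $m$ and let $\eta\to0$. ∎

**Completion of the proof.** Choose $\theta^\circ$ with $\mathcal E(\theta^\circ)\le M/(2\sqrt N)$. Choose $\lambda^\circ\in\Lambda$ giving equality in Lemma 1 for $(\mathbb P_*,\theta^\circ)$. For $N-n<t\le N$, put

$$\Delta_t=J(\xi(z^1,\dots,z^{t-1});z^t)-J(\theta^\circ,\lambda^\circ;z^t)\in[-2M,2M].$$

All sums below run over these $n$ values of $t$, each of which is at least $n$.

Let $\mathcal H_t=\sigma(z^1,\dots,z^t)$. Lemma 1 and the joint convexity of $J$ give

$$\mathcal R_\delta(\mathbb P_*,\hat\mu_N)-\mathcal R_\delta(\mathbb P_*,\theta^\circ)\le\frac1n\sum_t\mathbb E[\Delta_t\mid\mathcal H_{t-1}]. \tag{8}$$

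Let $\mathcal G_t$ be generated by the multiset $\{z^1,\dots,z^t\}$ and by $z^{t+1},\dots,z^N$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $\Delta_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[\Delta_t\mid\mathcal G_t]$ is the leave-one-out average of Lemma 3 for $(z^1,\dots,z^t)$. Also, $\mathfrak R_m$ is nonincreasing in $m$, because an average of $m$ terms is the mean of its $m$ leave-one-out averages. Hence

$$\mathbb E[\Delta_t\mid\mathcal G_t]\le\tau+2\,\mathfrak R_n+3M/\sqrt n. \tag{9}$$

The variables $\mathbb E[\Delta_t\mid\mathcal H_{t-1}]-\Delta_t$ are martingale differences as $t$ increases. The variables $\Delta_t-\mathbb E[\Delta_t\mid\mathcal G_t]$ are martingale differences as $t$ decreases. Each has conditional range of length at most $4M$. By the Azuma–Hoeffding inequality, with probability at least $1-\epsilon$, the averages of both sequences are at most

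$$4M\sqrt{\log(2/\epsilon)/(2n)}\le4M\sqrt{\log(2/\epsilon)/N}.$$

Combining these two bounds with (8) and (9) yields

$$\mathcal E(\hat\mu_N)\le\tau+2\,\mathfrak R_n+\frac{(3\sqrt2+1/2)M}{\sqrt N}+8M\sqrt{\frac{\log(2/\epsilon)}N}.$$

This implies (4). For the last assertion of the theorem, condition on $\hat d$ and apply Proposition 1(i). ∎

### B.4 Proof of Theorem 3

**(i)** Take no causal edges, so that $d=|x-x'|$. Put $x_j=jK$ for a large number $K\ge M/L$. For $\theta\in\{\pm1\}^D$, let $h_\theta$ interpolate the values $\theta_j$ at $x_j$ linearly and be constant beyond the end points. For $y\in\{\pm1\}$, set $\ell=M(1-yh_\theta(x))/2$. This loss ignores $a$ and is $M/K$-Lipschitz. So every robust risk lies between the ordinary risk and that risk plus $M\delta/K$.

Let $b=\frac13\min\{1,\sqrt{D/N}\}$. For $\nu\in\{\pm1\}^D$, let $X$ be uniform on $x_1,\dots,x_D$, with $\mathbb E[Y\mid X=x_j]=b\nu_j$ and $A$ independent of $(X,Y)$. A mixture with mean $\bar\theta$ has ordinary excess risk $\frac{Mb}{2D}\sum_j(1-\nu_j\bar\theta_j)$.

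If two sign vectors differ in one coordinate, the laws of their samples have Kullback–Leibler divergence

$$\frac NDb\log\frac{1+b}{1-b}\le\frac{4Nb^2}D<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\nu$, this gives $\mathbb E(1-\nu_j\bar\theta_j)\ge1/2$ for each $j$. The average of $\mathbb E\,\mathcal E$ over $\nu$ is thus at least $Mb/4-M\delta/K$. This proves (i) for large $K$.

**(ii)** Let $\mathcal V=\{0,1\}\times\mathbb R$ and $\mathbb P_*(A=1)=1/(4N)$, with a constant label. Let $X=\beta A+U$, where $U=0$ and $\beta\in\{\pm\alpha\}$. Then $d=|x-x'-\beta(a-a')|$, and $\hat d=|x-x'|$ is within $\alpha$ of $d$ in both models. Put

$$b=\delta+2\alpha,\qquad q=\min\Big\{p,\frac b{2\alpha}\Big\}\ge1,\qquad M_0=\min\Big\{M,\frac{Lb}q\Big\}.$$

The function $\psi(x)=M_0\min\{1,((x+\alpha)_+/b)^q\}$ is $L$-Lipschitz with values in $[0,M]$. Let $\ell(z,1)=a\psi(x)$. Moving to the twin with $a=1$ is free, so this loss has robust risk

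$$G(\beta)=\sup\{\mathbb E\,\psi(\beta+T):\mathbb E|T|^p\le\delta^p\}.$$

Taking $T=\delta$ gives $G(\alpha)=M_0$. Since $q\le p$ and $2q\alpha/b\le1$,

$$G(-\alpha)\le M_0(\delta/b)^q\le M_0e^{-2q\alpha/b}\le M_0(1-q\alpha/b).$$

Using $b\le3\max\{\delta,\alpha\}$, we obtain

$$\Gamma:=G(\alpha)-G(-\alpha)\ge\min\{pM\alpha/b,\ M/2,\ L\alpha\}\ge\omega/3.$$

Let $\ell(z,2)$ be the constant $(G(\alpha)+G(-\alpha))/2$. A mixture with weight $w$ on parameter $1$ has excess risk $w\Gamma/2$ when $\beta=\alpha$, and $(1-w)\Gamma/2$ when $\beta=-\alpha$. All observed features equal $(0,0)$ with the same probability in both models, and that probability is at least $3/4$. On this event the learner receives identical inputs. The average of the two expected excess risks is therefore at least $\frac34\cdot\frac\Gamma4\ge\omega/16$.

**(iii)** Let both $\Theta$ and $\mathcal A$ be the family of $2N$-element subsets of $\{1,\dots,4N\}$, coded as integers. Take no causal edges, and $x_j=jK$ as in (i). Let $h_\theta$ interpolate the values $\mathbf 1_{\{j\in\theta\}}$ in the same way, and put

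$$\ell((a,x),y,\theta)=M\,\mathbf 1_{\{a=\theta\}}\,h_\theta(x).$$

Different parameters have disjoint supports. Hence, for any $m$ points,

$$\mathbb E\max_\theta\sum_i\sigma_i\ell(z_i,\theta)\le\Big(\sum_\theta\sum_i\ell(z_i,\theta)^2\Big)^{1/2}\le M\sqrt m.$$

Draw $W$ uniformly from $\Theta$. Let $X$ be uniform on $\{x_j:j\in W\}$, with $A$ and $Y$ fixed constants. Changing $a$ is free, so $\mathcal R_\delta(\mathbb P_*,\theta)\ge M|\theta\cap W|/(2N)$. The complement of $W$ has robust risk at most $M\delta/K$.

Suppose the sample reveals $o\le N$ distinct indices. Each other index then lies in $W$ with conditional probability $(2N-o)/(4N-o)\ge1/3$. Any returned $\theta$ contains at least $N$ unrevealed indices. The average excess risk is thus at least $M/6-M\delta/K$, which exceeds $M/7$ for large $K$. ∎

### B.5 Proof of Theorem 4

Put $h=1/\lceil(N/\log N)^{1/(2s+k)}\rceil$. Then $h^s\asymp\sqrt{\log N/(Nh^k)}\asymp\rho_N$. Implied constants depend only on $\mathfrak M$, and $N$ is large.

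**(i)** We estimate the equations from the first $N$ observations by a standard piecewise polynomial fit. Variables without parents need no estimate, since constants cancel in $d$. For a variable with $1\le k'\le k$ parents, split the unit cube into cells of side $h$. In each cell, fit a polynomial of degree less than $s$ by least squares, using monomials in coordinates rescaled to the unit cube.

Let $Q$ be the Gram matrix of a cell. It is a sum of $N$ independent, bounded, positive semidefinite matrices. By the density bounds, the eigenvalues of $\mathbb EQ$ are of order $Nh^{k'}$. The matrix Chernoff inequality [21] shows that the eigenvalues of $Q$ are of the same order, except with probability $O(e^{-c'Nh^{k'}})$ for some $c'>0$. So this holds in all cells with probability at least $1-1/(2N)$. The number of observations in a cell is a diagonal entry of $Q$, and is then $O(Nh^{k'})$.

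On this event, compare the fit with a Taylor polynomial of $\phi_j$ on the cell. The remainder is $O(h^s)$, so it changes the fitted coefficients by $O(h^s)$. The noise is independent of the parents, so given the parents it adds a centred Gaussian vector with covariance $Q^{-1}$. A union bound makes all these vectors $O(\sqrt{\log N/(Nh^k)})$, except with probability $1/(2N)$.

Thus, with probability at least $1-1/N$, the estimates $\hat f_j=\hat\phi_j\circ\Pi$ satisfy $\|\hat f_j-f_j\|_\infty=O(\rho_N)$. Their CFDF $\hat d$ has twins, and

$$|\hat d-d|\le2\sup_v\|\hat f(v)-f(v)\|=O(\rho_N).$$

The latent space $\mathbb R^{n_x}$ is convex. By Proposition 1(ii), minimizing $\hat{\mathcal R}_\delta$ is a $CL\rho_N$-accurate rule. Now apply Theorem 2 to the remaining $N$ observations.

**(ii)** We take the norm on $\mathbb R$ to be the absolute value; another norm changes only the constants. Let $A$ be uniform on $[0,1]^k$ and $X=f(A)+U$, with a constant label. With $\psi(x)=1/(1+e^{-x})$, define

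$$G(t)=\sup\{\mathbb E\,\psi(t+U+T):\mathbb E|T|^p\le\delta^p\},$$

where $T$ may depend on $U$. Take $\ell(z,1)=\psi(x)$ and $\ell(z,2)=G(0)$. Since $\psi$ is increasing and moves to twins are free, the first loss has robust risk $G(\max f)$.

Every admissible $T$ satisfies $\mathbb E|U+T|\le2$, so $|U+T|\le4$ with probability at least $1/2$. With $c_1=\psi'(5)/2$, it follows that

$$G(t')-G(t)\ge c_1(t'-t)\qquad\text{for }-1\le t\le t'\le1. \tag{10}$$

Fix a smooth function $\zeta\ge0$ with maximum $1$ and compact support in $(0,1)^k$. Let $a_j$, $1\le j\le h^{-k}$, be the lower corners of the cells of side $h$. Put $\eta=c_0h^s$ and

$$f^{(0)}=-\eta/2,\qquad f^{(j)}(a)=-\eta/2+\eta\,\zeta\big((a-a_j)/h\big).$$

For a small enough $c_0\le1$, all these models lie in $\mathfrak M$.

Let $Z_j$ be the likelihood ratio of the sample under $f^{(j)}$ relative to $f^{(0)}$. The bumps have disjoint supports, so $\mathbb E_0Z_iZ_j=1$ for $i\ne j$. Also,

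$$\mathbb E_0Z_j^2\le\big(1+h^k(e^{\eta^2}-1)\big)^N\le e^{2Nh^k\eta^2}\le N^{2c_0^2}.$$

The $\chi^2$-divergence of the uniform mixture of the alternatives from the null is therefore at most $h^kN^{2c_0^2}$. Choose $c_0$ with $2c_0^2<k/(2s+k)$. Then the divergence tends to zero, and the total variation distance is at most $1/2$ for large $N$.

Let $w$ be the weight that the learner puts on parameter $1$. By (10), its excess risk is at least $(1-w)c_1\eta/2$ under the null, and at least $wc_1\eta/2$ under each alternative. The total variation bound gives

$$\mathbb E_0(1-w)+h^k\sum_j\mathbb E_jw\ge\tfrac12.$$

Hence some model has $\mathbb E\,\mathcal E\ge c_1\eta/8\ge c\rho_N$. ∎
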